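\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{High-dimensional Limits of Estimating Learnability:\\ How Width Hides the Bayes Risk of a Neural Network}
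\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can one estimate the best achievable prediction error from too few samples to learn a predictor? Kong and Valiant showed that this is possible for linear and logistic models, and asked about richer classes. We answer the question for two-layer networks with $N\le d/2$ unknown orthonormal neurons, equal outer weights, an unknown smooth activation with a nonzero linear part, and Gaussian inputs and noise. The Bayes risk can be estimated consistently from $o(dN)$ samples if and only if $N=d^{o(1)}$. At every polynomial width, estimating it takes as many samples as there are parameters, even when the activation is known to be close to $\tanh$. This follows from a description of everything that $n\ll dN$ samples reveal about the activation and the noise: an explicit finite list of moments. We estimate the moments on the list in linear time, and we prove that networks which agree on the list are indistinguishable in total variation. We obtain the sample complexity, up to constants, of testing between any two such networks with different Bayes risks, and the exact limit of the minimax estimation error. When $N\asymp d$ and $d\ll n\ll d^2$, the list has eight entries.
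\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent pairs $(x,y)$ labeled by a two-layer neural network with $N$ neurons,
\begin{equation}\label{eq:model}
y=f_{\sigma,W}(x)+\sqrt{\tau}\,\xi,\qquad f_{\sigma,W}(x)=\frac1{\sqrt N}\sum_{k=1}^N\sigma(\langle w_k,x\rangle),
\end{equation}
where $x\sim\cN(0,I_d)$ and $\xi\sim\cN(0,1)$ are independent. The weights $W=[w_1,\dots,w_N]$, the activation $\sigma$ and the noise level $\tau$ are unknown. The number $\tau$ is the Bayes risk under the squared loss. It measures the \emph{learnability} of the task, that is, the error that would remain if we collected unlimited data.

One way to estimate $\tau$ is to fit the network, which has $dN$ parameters. For linear models there is a much cheaper way: about $\sqrt d$ samples determine the Bayes risk, although about $d$ are needed to predict \cite{Dic14,KV18}. Kong and Valiant extended this to logistic models and to unknown covariances, and posed the extension to more general model classes as an open direction \cite[Section 1.4]{KV18}.

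Wide networks raise a new difficulty. When data are scarce, the nonlinear part of a wide network affects prediction much as additional label noise would \cite{CKZ23,CTB23}. To estimate learnability, we must tell these two apart. Equivalences of prediction risk do not say whether this can be done, because a test can accumulate evidence that is far too weak to improve a predictor. This leads to our question:
\begin{center}
\emph{What do fewer than $dN$ samples reveal about a wide network,\\ and is it enough to determine the Bayes risk?}
\end{center}

\subsection{Contributions}

Our answer is stated in terms of the moments $m_{p,j}=\E[(\sigma(z)+\sqrt\tau\xi)^p\,\He_j(z)]$ of a single noisy neuron, where $\He_j$ is the $j$-th Hermite polynomial. Each moment has an explicit signal-to-noise ratio $\sS_{p,j}$, which depends only on $n,d,N$.
\begin{itemize}[leftmargin=*,itemsep=0.5mm]
\item In Section~\ref{sec:upper}, we estimate $m_{p,j}$ with error $O(\sS_{p,j}^{-1/2})$ in time $O(nd)$.
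\item In Section~\ref{sec:lower}, we prove a matching converse for polynomial widths, up to a constant fraction of the parameter count. If two models differ only in moments with small $\sS_{p,j}$, then no test can separate them, whatever its running time.
\end{itemize}
In Section~\ref{sec:risk} we deduce the limiting minimax error for $\tau$. There are two regimes.
\begin{itemize}[leftmargin=*,itemsep=0.5mm]
\item \underline{\textbf{Small width: $N=d^{o(1)}$.}} The Bayes risk can be estimated consistently from $o(d)$ samples.
\item \underline{\textbf{Large width: $N\ge d^\gamma$.}} The minimax error stays bounded away from zero until $n\asymp dN$. This holds in every neighborhood of the tanh, erf, SoftPlus, GELU and SiLU activations.
\end{itemize}

\subsection{Related Works}

\paragraph{Estimating Learnability.}
The noise level of a dense linear model was studied in \cite{Dic14,VG18,KV18}, and sample-based testing of halfspaces in \cite{BBBY12}. The methods of \cite{KV18} also cover linear models on a fixed embedding, at a cost governed by the dimension of the embedding. For a single neuron with an unknown monotone link, \cite{SUI24} estimated the link by deconvolution when $n\asymp d$. None of these results treats a growing number of unknown directions.

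\paragraph{Learning Multi-index Models.}
For a bounded number of directions, \cite{DLB25} determined the sample complexity of efficient subspace recovery, with a lower bound against low-degree polynomials. Gradient-based learning of many orthogonal or nearly orthogonal neurons was analyzed in \cite{OSSW24,RNWL25}. Our estimator never recovers a neuron. It computes the vector $\frac1n\sum_i y_ix_i$, which is Brillinger's estimator \cite{Bri82} and the direction of the rank-one part of the first gradient step \cite{BES22}. As in \cite{BES22}, the labels are then examined along this direction on fresh data.

\paragraph{Equivalence with Noisy Linear Models.}
Model \eqref{eq:model} is the soft committee machine of statistical physics \cite{SS95}. That literature identified an \emph{unspecialized} phase, in which only the sum of the neurons is learned \cite{Sch93,AMB18}. For random networks of proportional width, \cite{CKZ23} predicted that Bayes-optimal learning with $n\asymp d$ reduces to a noisy linear problem. A reduction of this kind was proved in \cite{CTB23}, for sufficiently wide networks, at the level of mutual information per sample. Such statements do not exclude a consistent test. We bound the total variation distance between the laws of the entire sample, in a range where both laws may be far from that of pure noise. To our knowledge, sharp thresholds of this type have not been published for networks of growing width.

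\section{Problem Setup and Basic Assumptions}

\paragraph{Notations.}
The letters $z,t,\xi$ denote standard Gaussian variables. We write $\He_j$ for the monic Hermite polynomial and $H_j=\He_j/\sqrt{j!}$ for its normalized version. For a vector $x$, $\He_j(x)$ is the Hermite tensor, characterized by $\E[F(x)\He_j(x)]=\E\nabla^jF(x)$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. All $L^2$ norms are Gaussian, $\TV$ is total variation distance, and $a_+=\max\{a,0\}$. Constants $c,C>0$ may change from line to line and never depend on $n,d,N$ or $W$.

\subsection{Main Assumptions}

We call the pair $(\sigma,\tau)$ a \emph{model}. The first assumption is in force throughout.

\begin{assumption}\label{as:1}~
\begin{enumerate}[leftmargin=*,itemsep=0mm,topsep=1mm]
\item \textbf{Weights.} $W\in\R^{d\times N}$ has orthonormal columns and is otherwise arbitrary.
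\item \textbf{Activation.} $\sigma$ is smooth, and each of its derivatives of order at least one is bounded. Moreover $\E\sigma(z)=0$ and $\mu_1:=\E\sigma'(z)>0$.
\item \textbf{Noise.} $\tau>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Polynomial width]\label{as:2}
$d^\gamma\le N\le d/2$ for a fixed $\gamma\in(0,1)$.
\end{assumption}

\begin{remark}
After centering, tanh, erf, SoftPlus, GELU and SiLU satisfy Assumption~\ref{as:1}. The sign of $\mu_1$ is a convention, since $W$ can be replaced by $-W$. For odd $\sigma$, outer weights $\pm N^{-1/2}$ with arbitrary signs are covered as well.
\end{remark}

Let $\cC_B$ be the class of models with $|\sigma'|\le B$, $\mu_1\ge1/B$ and $\tau\le B$. For $\cC\subset\cC_B$, the minimax error is
\[
\cE_n(\cC)=\inf_{\hat\tau}\ \sup_{(\sigma,\tau)\in\cC}\ \sup_W\ \E|\hat\tau-\tau|.
\]
Estimators know $d$ and $N$.

\subsection{Baseline: Fitting the Network}

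The following standard bound is our point of comparison. It is proved in Appendix~\ref{app:background}.

\begin{prop}\label{prop:fit}
For all $B,\eps>0$ there is a constant $C$ such that $\cE_n(\cC_B)\le\eps$ whenever $n\ge CdN$.
\end{prop}

\section{What Does a Small Sample Reveal?}

Let $Y=\sigma(z)+\sqrt\tau\xi$ and $m_{p,j}=\E[Y^p\He_j(z)]$. The moments that depend on the model are indexed by
\[
\cI=\{(p,j):p\ge1,\ j\ge0,\ p+j\ge2\}.
\]
By Parseval's identity, they determine the Bayes risk:
\begin{equation}\label{eq:parseval}
\tau=m_{2,0}-\sum_{j\ge1}m_{1,j}^2/j!.
\end{equation}
For integers $i,l\ge0$, define the signal-to-noise ratios
\begin{equation}\label{eq:snr}
\sS_{p,i,l}=\frac{n}{N^{p+i-2}\,d^{\,l}}\Big(\frac n{n+d}\Big)^{i},\qquad
\sS_{p,j}=\max_{i+2l=j}\sS_{p,i,l}.
\end{equation}

\subsection{Estimating the Visible Moments}\label{sec:upper}

The vector $g=\E[yx]=\mu_1N^{-1/2}\sum_kw_k$ has correlation $N^{-1/2}$ with every neuron. The norm $\|x\|^2$ also depends weakly on every neuron. We use joint cumulants of order $p$ in $y$, order $i$ in $\langle g,x\rangle$, and order $l$ in $\|x\|^2$. The last factor in \eqref{eq:snr} is the price of estimating $g$ from the data.

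\begin{theo}\label{thm:upper}
Fix $B$ and $(p,j)\in\cI$. For all $1\le N\le d$ there is an estimator $\hat m_{p,j}$, computable in $O(nd)$ operations, such that for every model in $\cC_B$, every $W$ and every $\eta\in(0,1)$,
\[
\P\big(|\hat m_{p,j}-m_{p,j}|>\eta\big)\le\frac{C}{\eta^2\,\sS_{p,j}}.
\]
The constant $C$ depends only on $B,p,j$.
\end{theo}

\subsection{Indistinguishability of the Remaining Moments}\label{sec:lower}

Fix two models $(\sigma,\tau)$ and $(\tilde\sigma,\tilde\tau)$, and let
\[
\cD=\{(p,j)\in\cI:m_{p,j}\ne\tilde m_{p,j}\}.
\]
Write $\mathbb Q_n$ and $\tilde{\mathbb Q}_n$ for the laws of the whole sample when $W$ is drawn once from the uniform (Haar) distribution and is not revealed. Our main result shows that no test improves on the three scalars $y$, $\langle g,x\rangle$ and $\|x\|^2$ by more than a constant factor in sample size.

\begin{theo}\label{thm:lower}
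Under Assumption~\ref{as:2}, there are constants $c,C$, depending on the two models and on $\gamma$, such that for all large $d$ and all $n\le c\,dN$,
\[
\TV(\mathbb Q_n,\tilde{\mathbb Q}_n)\le C\max_{(p,j)\in\cD}\sqrt{\sS_{p,j}}+\frac Cd .
\]
\end{theo}

\paragraph{Idea of the Proof.}
We change one neuron at a time and give the observer side information, so that only one direction remains unknown. The obvious choice is to reveal all the other neurons. This is too generous when $n\gg d$: the linear part of the hidden neuron would let the observer reach squared overlap $n/(dN)$ with it, whereas $g$ only gives $1/N$. We instead hide the \emph{difference between the neuron and the average of all neurons}. The linear part of the network does not depend on this direction.

The resulting single-index models may still be far from any product reference law, so a second moment bound does not always apply. We compare them through a general inequality for the Fisher information of a mixture (Lemma~\ref{lem:score}). Summing over the $N$ neurons then loses only a constant factor, as Theorem~\ref{thm:upper} confirms.

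\paragraph{Sample Complexity of Testing.}
Let $n^*$ be the least sample size at which some test identifies the correct one of the two models with probability at least $2/3$, for every $W$.

\begin{theo}\label{thm:test}
Under Assumption~\ref{as:2}, any two fixed models with $\tau\ne\tilde\tau$ satisfy, for all large $d$,
\[
n^*\asymp\min\Big\{dN,\ \min_{(p,\,i+2l)\in\cD}\max\big\{A_{p,i,l},\ (A_{p,i,l}\,d^{\,i})^{1/(i+1)}\big\}\Big\},
\qquad A_{p,i,l}=N^{p+i-2}d^{\,l}.
\]
The implied constants depend only on the models and on $\gamma$.
\end{theo}

\begin{remark}
The condition $\tau\ne\tilde\tau$ is used only for the bound $n^*\le CdN$. Taking $\tilde\sigma(z)=\mu_1z$ and $\tilde\tau=\tau+\E\sigma^2-\mu_1^2$ gives the sample size at which a network separates from its noisy linear equivalent. For example, if $\sigma$ is odd, $m_{1,3}\ne0$ and $\E\sigma^4\ne3(\E\sigma^2)^2$, then $n^*\asymp\min\{N^2,d\}$.
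\end{remark}

\section{Can We Estimate the Bayes Risk Before Learning?}\label{sec:risk}

\subsection{The Limiting Minimax Error}

Consider a sequence $(n,d,N)$ along which every $\sS_{p,j}$ tends to $0$ or to $\infty$. Call
\[
\cV=\{(p,j)\in\cI:\sS_{p,j}\to\infty\}
\]
the set of \emph{visible} moments. It is finite under Assumption~\ref{as:2} when $n\le dN$. Estimating learnability then reduces to a finite moment problem.

\begin{theo}\label{thm:minimax}
Along such a sequence, let Assumption~\ref{as:2} hold and let $n=o(dN)$. If $\cC\subset\cC_B$ is compact for the metric $\|\sigma-\tilde\sigma\|_{L^2}+|\tau-\tilde\tau|$, then
\[
\lim_{d\to\infty}\cE_n(\cC)=\frac12\max\Big\{|\tau-\tilde\tau|:\ (\sigma,\tau),(\tilde\sigma,\tilde\tau)\in\cC,\ \ m_{p,j}=\tilde m_{p,j}\text{ for all }(p,j)\in\cV\Big\}.
\]
\end{theo}

The set $\cV$ takes a simple form in two cases.

\paragraph{Moderate Width.}
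Let $N\asymp d^\gamma$ with $\gamma\le1/2$, and $n\asymp d^\beta$ with $1<\beta<1+\gamma$ and $\beta/\gamma$ not an integer. Then $(p,j)$ is visible exactly when $p+j<2+\beta/\gamma$.

\paragraph{Proportional Width.}
Let $N\asymp d$ and $d\ll n\ll d^2$. Then $\sS_{p,j}\asymp n\,d^{\,2-p-\lceil j/2\rceil}$. Throughout this range, the visible moments are the same eight numbers:
\[
m_{1,1},\ m_{1,2},\ m_{1,3},\ m_{1,4},\qquad m_{2,0},\ m_{2,1},\ m_{2,2},\qquad m_{3,0}.
\]
By \eqref{eq:parseval}, one can estimate the sum of $\tau$ and the energy of $\sigma$ above Hermite degree four.

\subsection{$N=d^{o(1)}$ versus $N\ge d^\gamma$: A Dichotomy}

Call $\sigma$ \emph{non-algebraic} if no nonzero polynomial in two variables vanishes on its graph. The five activations named above are non-algebraic (Appendix~\ref{app:risk}). Near such an activation, finitely many moments never determine the noise level.

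\begin{lemm}\label{lem:match}
Let $(\sigma,\tau)$ be a model with non-algebraic $\sigma$, and fix $J\ge1$. For every sufficiently small $\eta>0$ there is a smooth, compactly supported $\psi$ such that $(\sigma+\psi,\tau+\eta)$ is a model with the same $m_{p,j}$ for all $p,j\le J$. Moreover $\|\psi^{(k)}\|_\infty\le C_k\eta$ for every $k\ge0$.
\end{lemm}

\begin{coro}\label{cor:main}
Let $B\ge2$ and $1\le N\le d/2$.
\begin{itemize}[leftmargin=*,itemsep=0mm,topsep=1mm]
\item If $N=d^{o(1)}$, then $\cE_n(\cC_B)\to0$ for some $n=o(d)$.
\item If $N\ge d^\gamma$, there are $c,\eps_0>0$ such that $\cE_n(\cC_B)\ge\eps_0$ for all large $d$ and all $n\le c\,dN$. Such a bound already holds for a class of two models: any given model with non-algebraic activation, and an arbitrarily small perturbation of it.
\end{itemize}
Hence consistent estimation from $o(dN)$ samples is possible if and only if $N=d^{o(1)}$.
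\end{coro}

Together with Proposition~\ref{prop:fit}, this shows that at polynomial width the sample complexity of estimating $\tau$ to any small fixed accuracy is $\Theta(dN)$.

\section{Discussion and Conclusion}

We identified what a sample below the parameter count reveals about the activation and the noise of a wide two-layer network. The linear part of the network exposes the sum of the neurons. For a narrow network, this direction is close enough to each neuron to recover the whole activation. At polynomial width it exposes only finitely many moments, and no other statistic does better.

Our results have the following limitations.
\begin{itemize}[leftmargin=*,itemsep=0.5mm]
\item \textbf{Architecture.} The sharp thresholds concern orthonormal neurons, equal outer weights and $N\le d/2$. The $\Omega(dN)$ lower bound passes to every larger class. Unequal outer weights may expose further directions and change the list of visible moments.
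\item \textbf{Smoothness and Noise.} For $n>d$, the proof of Theorem~\ref{thm:lower} uses many derivatives of $\sigma$. It does not cover ReLU. It also needs $\tau>0$.
\item \textbf{Constants.} We do not determine the optimal testing error when $\sS_{p,j}\asymp1$, or the constant at which the Bayes risk becomes estimable on the scale $n\asymp dN$.
\end{itemize}

{\small
\begin{thebibliography}{RNWL25}
\bibitem[AMB+18]{AMB18} B.~Aubin, A.~Maillard, J.~Barbier, F.~Krzakala, N.~Macris, L.~Zdeborov\'a. The committee machine: computational to statistical gaps in learning a two-layers neural network. \emph{NeurIPS}, 2018.
\bibitem[BBBY12]{BBBY12} M.-F.~Balcan, E.~Blais, A.~Blum, L.~Yang. Active property testing. \emph{FOCS}, 2012.
\bibitem[BES+22]{BES22} J.~Ba, M.~A.~Erdogdu, T.~Suzuki, Z.~Wang, D.~Wu, G.~Yang. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. \emph{NeurIPS}, 2022.
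\bibitem[BMV+18]{BMV18} J.~Banks, C.~Moore, R.~Vershynin, N.~Verzelen, J.~Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem[Bri82]{Bri82} D.~R.~Brillinger. A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, 1982.
\bibitem[Cha06]{Cha06} S.~Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.}, 2006.
\bibitem[CKZ23]{CKZ23} H.~Cui, F.~Krzakala, L.~Zdeborov\'a. Bayes-optimal learning of deep random networks of extensive-width. \emph{ICML}, 2023.
\bibitem[CTB23]{CTB23} F.~Camilli, D.~Tieplova, J.~Barbier. Fundamental limits of overparametrized shallow neural networks for supervised learning. Preprint, 2023.
\bibitem[Dic14]{Dic14} L.~H.~Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika}, 2014.
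\bibitem[DL91]{DL91} D.~L.~Donoho, R.~C.~Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 1991.
\bibitem[DLB25]{DLB25} A.~Damian, J.~D.~Lee, J.~Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.
\bibitem[ES81]{ES81} B.~Efron, C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 1981.
\bibitem[IS03]{IS03} Y.~Ingster, I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[Jan97]{Jan97} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[KV18]{KV18} W.~Kong, G.~Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018. arXiv:1805.01626.
\bibitem[OSSW24]{OSSW24} K.~Oko, Y.~Song, T.~Suzuki, D.~Wu. Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. \emph{COLT}, 2024.
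\bibitem[RNWL25]{RNWL25} Y.~Ren, E.~Nichani, D.~Wu, J.~D.~Lee. Emergence and scaling laws in SGD learning of shallow neural networks. Preprint, 2025.
\bibitem[Sch93]{Sch93} H.~Schwarze. Learning a rule in a multilayer neural network. \emph{J. Phys. A}, 1993.
\bibitem[SS95]{SS95} D.~Saad, S.~A.~Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E}, 1995.
\bibitem[SUI24]{SUI24} K.~Sawaya, Y.~Uematsu, M.~Imaizumi. High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812, 2024.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[VG18]{VG18} N.~Verzelen, E.~Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 2018.
\end{thebibliography}
}

\appendix

\section{Background}\label{app:background}

We use the following standard facts; see \cite{Jan97,Ver18}.
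\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=0.5mm]
\item\label{F1} For a tensor $A$ of order $j$, $\E\langle\He_j(x),A\rangle^4\le C_j\|A\|_F^4$ (hypercontractivity).
\item\label{F2} If $G=\sum_jG_jH_j$, then $\sum_jjG_j^2=\E G'(z)^2$. A $B$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with parameter $B$ about its mean.
\item\label{F3} The inner product $q$ of two independent uniform unit vectors in $\R^D$ is symmetric and satisfies $\E e^{Dq^2/4}\le\sqrt2$. Indeed, its even moments are at most those of $\cN(0,1/D)$.
\item\label{F4} If $a^2+h^2=1$, then $H_j(at+hz)=\sum_{e\le j}\binom je^{1/2}a^eh^{j-e}H_e(t)H_{j-e}(z)$.
\end{enumerate}
Suppose that $h^2\le1/2$ and $G_j=0$ for $j<j_0$. Then \ref{F4} gives
\begin{equation}\label{eq:smooth}
\E_z\big(\E_t[G(at+hz)H_e(t)]\big)^2=\sum_{j\ge e}G_j^2\binom jea^{2e}h^{2(j-e)}\le C_{j_0,e}\,h^{2(j_0-e)_+}\|G\|_{L^2}^2.
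\end{equation}

From now on $h=N^{-1/2}$. Splitting the noise among the neurons, we write
\begin{equation}\label{eq:split}
y=h\sum_{k=1}^NY_k,\qquad Y_k=\sigma(z_k)+\sqrt\tau\,\xi_k,\qquad z_k=\langle w_k,x\rangle,
\end{equation}
where all the $z_k$ and $\xi_k$ are independent standard Gaussians. Under Assumption~\ref{as:2} and for $n\le dN$, we also have
\begin{equation}\label{eq:finite}
\sS_{p,i,l}\le nN^{2-p-i-l}\le d^{\,2-\gamma(p+i+l-2)}\qquad\text{whenever }p+i+l\ge2.
\end{equation}
So all but boundedly many of these ratios are at most $1/d$.

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
Let $a_j=m_{1,j}/\sqrt{j!}$. The degree-$j$ part of $f_{\sigma,W}$ is represented isometrically by the tensor $a_jW^{\otimes j}(h\sum_ke_k^{\otimes j})$. If $\|W-W'\|\le\eta$, then $\|W^{\otimes j}-W'^{\otimes j}\|\le\min\{2,j\eta\}$. By \ref{F2},
\[
\|f_{\sigma,W}-f_{\sigma,W'}\|_{L^2}^2\le2\eta\sum_jja_j^2\le2\eta B^2.
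\]
Also $\|f_{\sigma,W}-f_{\tilde\sigma,W}\|_{L^2}=\|\sigma-\tilde\sigma\|_{L^2}$, and centered $B$-Lipschitz activations are totally bounded in $L^2$ by \ref{F2}. A volume argument gives an $\eta$-net of weight matrices of size $(3/\eta)^{dN}$. Thus there is a set of at most $e^{CdN}$ networks that approximates every $f_{\sigma,W}$ within squared distance $\eps/3$.

Let $\hat\tau$ be the least empirical squared error over this set, clipped to $[0,B]$. Each network is centered and $B$-Lipschitz in $x$, so every residual is uniformly sub-Gaussian. By Bernstein's inequality and a union bound, for $n\ge CdN$ all empirical errors are within $\eps/3$ of their means, except with probability $\eps/(3B)$. The least mean lies in $[\tau,\tau+\eps/3]$.
\end{proof}

\section{Proof for the Visible Moments}

We prove Theorem~\ref{thm:upper}. Choose $\alpha=(p,i,l)$ with $i+2l=j$ and $\sS_\alpha=\sS_{p,j}$. We may assume $n\ge i+1$, since otherwise $\sS_\alpha\le n\le i$ and the claim is trivial.

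\paragraph{Estimating Mixed Moments.}
Define
\[
T_\alpha=d^{-l/2}\,\E\big[y^p\langle\He_{i+2l}(x),\,g^{\otimes i}\otimes I_d^{\otimes l}\rangle\big].
\]
Split the sample into $i+1$ batches of size $\lfloor n/(i+1)\rfloor$. Let $\hat g_1,\dots,\hat g_i$ be the averages of $yx$ over the first $i$ batches. Let $\hat T_\alpha$ be the average, over the last batch, of
\[
d^{-l/2}y^p\langle\He_{i+2l}(x),\,\hat g_1\otimes\cdots\otimes\hat g_i\otimes I_d^{\otimes l}\rangle.
\]
This estimator is unbiased. The inner product is a fixed polynomial in $\langle x,\hat g_a\rangle$, $\langle\hat g_a,\hat g_{a'}\rangle$, $\|x\|^2$ and $d$, so it takes $O(nd)$ operations to compute.

All moments of $y$ are bounded by \ref{F2}. By Cauchy--Schwarz, $\Sigma:=\mathrm{Cov}(\hat g_a)\preceq(C/n)I_d$, and so $\E\|\hat g_a\|^2\le C(1+d/n)$. Given the $\hat g_a$, Cauchy--Schwarz and \ref{F1} bound the variance of $\hat T_\alpha$ by $(C/n)\prod_a\|\hat g_a\|^2$. They also show that its conditional mean is $\langle U,\hat g_1\otimes\cdots\otimes\hat g_i\rangle$ for a deterministic tensor with $\|U\|_F\le C$. The variance of this conditional mean is
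\[
\big\langle U,\big[(gg^\top+\Sigma)^{\otimes i}-(gg^\top)^{\otimes i}\big]U\big\rangle\le C/n.
\]
Setting $s_\alpha=N^{1-(p+i)/2}d^{-l/2}$, we conclude that
\begin{equation}\label{eq:var}
\Var(\hat T_\alpha)\le Cv_i^2,\qquad v_i^2:=\frac{(1+d/n)^i}{n}=\frac{s_\alpha^2}{\sS_\alpha}.
\end{equation}

\paragraph{Passing to Cumulants.}
Gaussian integration by parts gives $T_\alpha=d^{-l/2}\E[(g\cdot\nabla)^i\Delta^l\,y^p]$, where the derivatives act on $x$. In the coordinates \eqref{eq:split}, $g\cdot\nabla=h\mu_1\sum_k\partial_k$ and $\Delta=\sum_k\partial_k^2$. Also $m_{p,j}=\E\,\partial_z^jY^p$. Leibniz' rule and the independence of the neurons give an identity of formal power series in $\theta=(\theta_1,\theta_2,\theta_3)$:
\[
\sum_\alpha T_\alpha\frac{\theta^\alpha}{\alpha!}=M\big(h\theta_1,\ h\mu_1\theta_2,\ d^{-1/2}\theta_3\big)^N,
\qquad M(\theta):=\sum_{p,i,l\ge0}m_{p,i+2l}\frac{\theta_1^p\theta_2^i\theta_3^l}{p!\,i!\,l!}.
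\]
Let $L_\alpha$ and $\kappa_\alpha$ be the coefficients of $\theta^\alpha/\alpha!$ in the logarithm of the left side and in $\log M$, respectively. Then
\[
L_\alpha=s_\alpha\,\mu_1^i\,\kappa_\alpha .
\]
We have $\kappa_\alpha=0$ when $p+i+l\le1$, and $s_\alpha\le1$ otherwise because $N\le d$. Each $L_\alpha$ is a fixed polynomial in the $T_{\alpha'}$ with $\alpha'\le\alpha$ coordinatewise, and conversely. The same relation holds between $\kappa_\alpha$ and the coefficients of $M$. In particular, every $L_\alpha$ and $T_\alpha$ is bounded by a constant.

\paragraph{Putting Things Together.}
By \eqref{eq:var} and Chebyshev's inequality, except with probability $C/(\eta^2\sS_\alpha)$,
\[
|\hat T_{\alpha'}-T_{\alpha'}|\le\eta\sqrt{\sS_\alpha}\,v_{i'}\le1\qquad\text{for all }\alpha'=(p',i',l')\le\alpha.
\]
The number $v_i$ increases with $i$, and $\sS_{\alpha'}\ge\sS_\alpha$. So the plug-in estimates satisfy
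\[
|\hat L_{\alpha'}-L_{\alpha'}|\le C\eta\sqrt{\sS_\alpha}\,v_{i'}\le C\eta\,s_{\alpha'}.
\]
This gives every $\mu_1^{i'}\kappa_{\alpha'}$ within $C\eta$. If $i\ge1$, one of these numbers is $\mu_1\kappa_{1,1,0}=\mu_1^2$. Clipping its estimate to $[B^{-2},B^2]$ gives $\mu_1^{-1}$ within $C\eta$. In all cases we obtain every $\kappa_{\alpha'}$, and hence $m_{p,j}$, within $C\eta$. Rescaling $\eta$ finishes the proof. \qed

\section{Proof for the Remaining Moments}

\subsection{Fisher Information of a Mixture}

The score of a mixture is a sum of $n$ dependent terms. The next lemma says that, if we double the sample size, we may treat them as orthogonal. The proof is a leave-one-out argument in the spirit of \cite{ES81}.

\begin{lemm}\label{lem:score}
Let $X_1,X_2,\dots$ be i.i.d.\ given a random parameter $u$. Let $r_k=r(u,X_k)$ be square integrable with $\E[r_k\mid u]=0$. Define
\[
I_n=\E\Big(\E\Big[\sum_{k\le n}r_k\,\Big|\,X_1,\dots,X_n\Big]\Big)^2,\qquad
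V_n=\E\big(\E[r_1\mid X_1,\dots,X_n]\big)^2.
\]
Then $I_n\le6nV_{2n}$.
\end{lemm}

\begin{proof}
Both sequences are nondecreasing by Jensen's inequality. For $I_n$ this uses $\E[r_{n+1}\mid X_1,\dots,X_n]=0$.

Fix $m\ge2$ and let $a_k=\E[r_k\mid X_1,\dots,X_m]$. Write $X_{-k}$ for these $m$ samples with $X_k$ removed. Put $a_1'=\E[a_1\mid X_{-2}]$ and $a_2'=\E[a_2\mid X_{-1}]$. Since $\E[a_k\mid X_{-k}]=0$, we have $\E a_1a_2'=\E a_1'a_2=0$. Given $(u,X_3,\dots,X_m)$, the variables $a_1'$ and $a_2'$ are i.i.d., so $\E a_1'a_2'\ge0$. Therefore
\[
\E a_1a_2\le\E(a_1-a_1')(a_2-a_2')\le\E(a_1-a_1')^2=V_m-V_{m-1}.
\]
By exchangeability, $I_m\le mV_m+m^2(V_m-V_{m-1})$. Some $m\in\{n+1,\dots,2n\}$ has $V_m-V_{m-1}\le V_{2n}/n$. For this $m$, $I_n\le I_m\le6nV_{2n}$.
\end{proof}

\subsection{Comparison of Two Single-index Models}

Let $P_0(\omega\mid t)$ and $P_1(\omega\mid t)$ be conditional densities of a label $\omega$ with respect to a measure $\mu$. Put $\delta=P_1-P_0$ and $P_s=P_0+s\delta$ for $s\in[0,1]$. Let $Q_s$ be the law of the following experiment. Draw $u$ uniformly from the unit sphere of $\R^D$. Then observe $n$ independent pairs $(x,\omega)$, with $x\sim\cN(0,I_D)$ and $\omega\sim P_s(\cdot\mid\langle u,x\rangle)$.

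For a function $F(\omega,t)$ and a positive weight $\rho(\omega)$, define
\[
F^{[j]}(\omega)=\E_t[F(\omega,t)H_j(t)],\qquad\|F\|_\rho^2=\E_t\int\frac{F^2}{\rho}\,d\mu=\sum_{j\ge0}\|F^{[j]}\|_\rho^2 .
\]
For unit vectors $u,u'$ with inner product $q$, Hermite orthogonality gives
\begin{equation}\label{eq:mehler}
\E_x\int\frac{F(\omega,\langle u,x\rangle)\,F(\omega,\langle u',x\rangle)}{\rho(\omega)}\,d\mu=\sum_{j\ge0}\|F^{[j]}\|_\rho^2\,q^j.
\end{equation}

\begin{lemm}\label{lem:single}
Let $R\ge2$. Suppose that, for $s=0$ and $s=1$,
\[
P_s(\omega\mid t)\ge\rho(\omega)\ \text{ for }|t|\le R,\qquad
\|P_s^{[1]}\|_\rho^2\le\lambda_1,\qquad\sum_{j\ge1}\|P_s^{[j]}\|_\rho^2\le\lambda.
\]
If $n\lambda\le D/64$ and $n(\lambda_1+\lambda/D)\le\eps D$, then for every integer $K\ge1$,
\[
\TV(Q_0,Q_1)^2\le C_K\,n\Big[\sum_{i+2l<K}\|\delta^{[i+2l]}\|_\rho^2\,\eps^iD^{-l}+\|\delta\|_\rho^2\,(\eps+D^{-1/2})^K+e^{-R^2/2}\Big].
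\]
\end{lemm}

\begin{proof}
By convexity, the hypotheses hold for all $s\in[0,1]$. Since $\TV(Q_0,Q_1)\le\int_0^1\|\partial_sQ_s\|_1\,ds$, we fix $s\in(0,1)$ and bound the integrand.

Let $\nu=P_s^{[0]}$ be the marginal density of the label. As $R\ge2$, we have $\nu\ge\rho/2$. Let $\E_*$ denote expectation under the reference law in which the samples are i.i.d.\ and $\omega\sim\nu$ is independent of $x$. By \eqref{eq:mehler} with weight $\nu$, the one-sample likelihood ratios of $u$ and $u'$ have inner product $1+\Phi(q)$, where $\Phi(q)=\sum_{j\ge1}\|P_s^{[j]}\|_\nu^2q^j$. We have $|\Phi(q)|\le2(\lambda_1|q|+\lambda q^2)$, and hence
\begin{equation}\label{eq:envelope}
e^{2n|\Phi(q)|}\le e^{4\eps D|q|+Dq^2/16}\le e^{64\eps^2D+Dq^2/8}.
\end{equation}

\paragraph{Case I: $\eps\ge D^{-1/2}$.}
Let $\langle\cdot\rangle$ denote the posterior mean given $2n-1$ samples. Let $\hat q$ be the inner product of two independent draws from this posterior. We control $\hat q$ by a change of measure, related to the arguments of \cite{BMV18}.

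Let $\mathcal L_u$ be the likelihood ratio of the $2n-1$ samples. Put $Z=\E_u\mathcal L_u$ and $Z_a=\E_{u,u'}[\one_{|q|>a}\mathcal L_u\mathcal L_{u'}]$, where $u,u'$ are independent and uniform. Since $Z_a\le Z^2$,
\[
\P(|\hat q|>a)=\E_*\frac{Z_a}{Z}\le\E_*\sqrt{Z_a}\le\big(\E[\one_{|q|>a}(1+\Phi(q))^{2n-1}]\big)^{1/2}\le2e^{32\eps^2D-Da^2/16}.
\]
The last step uses \eqref{eq:envelope} and \ref{F3}. For $a\ge32\eps$ the right side is at most $2e^{-Da^2/32}$. Thus $\E|\hat q|^j\le C_j\eps^j$.

Apply Lemma~\ref{lem:score} to $r=\delta/P_s$, which is bounded and has conditional mean zero. The score of $Q_s$ is $\E[\sum_kr_k\mid\text{data}]$. By Cauchy--Schwarz,
\[
\|\partial_sQ_s\|_1^2\le I_n\le6nV_{2n},\qquad V_{2n}=\E\,\E_x\int\frac{\langle\delta\rangle^2}{\langle P_s\rangle}\,d\mu .
\]
Here $x$ is a fresh input, and $\delta$ and $P_s$ are evaluated at $t=\langle u,x\rangle$.

Consider the event that the posterior probability of $|t|>R$ exceeds $1/2$. By Markov's inequality it has probability at most $4e^{-R^2/2}$. Off this event, $\langle P_s\rangle\ge\rho/2$. On it, we use
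\[
\frac{\langle\delta\rangle^2}{\langle P_s\rangle}\le\frac{\langle P_1\rangle}s+\frac{\langle P_0\rangle}{1-s}.
\]
Together with \eqref{eq:mehler}, this yields
\[
V_{2n}\le2\sum_{j\ge0}\|\delta^{[j]}\|_\rho^2\,\E|\hat q|^j+\frac{4e^{-R^2/2}}{s(1-s)}.
\]
For $j\ge K$ we bound $|\hat q|^j$ by $|\hat q|^K$. The claim follows because $(s(1-s))^{-1/2}$ is integrable.

\paragraph{Case II: $\eps<D^{-1/2}$.}
Here a second moment calculation \cite{IS03} applies, and we must keep the cancellation in odd degrees. Put $\ell=P_s/\nu-1$. Relative to the reference law, $\partial_sQ_s$ has density
\[
\sum_{\emptyset\ne A\subset[n]}\ \sum_{k\in A}\E_u\Big[\frac\delta\nu(X_k)\prod_{k'\in A\setminus\{k\}}\ell(X_{k'})\Big].
\]
Both $\delta/\nu$ and $\ell$ have mean zero under $\E_*$, so different sets $A$ give orthogonal terms. Let $\Psi(q)=\sum_j\|\delta^{[j]}\|_\nu^2q^j$. Each summand with $|A|=m$ has second moment $\E[\Psi(q)\Phi(q)^{m-1}]\ge0$. Using $m\le2^{m-1}$, we get
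\[
\|\partial_sQ_s\|_1^2\le\sum_{m=1}^n\binom nmm^2\,\E[\Psi\Phi^{m-1}]\le n\,\E[\Psi(q)G(q)],\qquad G:=(1+2\Phi)^{n-1}.
\]
By \eqref{eq:envelope}, $|G(q)|\le Ce^{Dq^2/8}$. So \ref{F3} gives $\E|q^jG(q)|\le C_jD^{-j/2}$. This handles the even degrees below $K$ and, with $j=K$, all degrees from $K$ on.

For odd $j$, the mean value theorem gives
\[
|G(q)-G(-q)|\le Cn(\lambda_1|q|+\lambda|q|^3)e^{Dq^2/8}.
\]
Since $q$ is symmetric,
\[
|\E[q^jG(q)]|\le C_j\,n(\lambda_1+\lambda/D)D^{-(j+1)/2}\le C_j\,\eps D^{-(j-1)/2}.
\]
Finally $\|\delta^{[j]}\|_\nu^2\le2\|\delta^{[j]}\|_\rho^2$, and summing over $j$ proves the claim.
\end{proof}

\subsection{Replacing One Neuron}

We now prove Theorem~\ref{thm:lower}. Fix an integer $K\ge12/\gamma$. If $n>d$ and $\mu_1\ne\tilde\mu_1$, then $(1,1)\in\cD$ and $\sS_{1,1}\ge1$, so there is nothing to prove. We therefore assume $\mu_1=\tilde\mu_1$ whenever $n>d$.

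Following Lindeberg's method \cite{Cha06}, replace the variables $Y_k$ in \eqref{eq:split} one at a time by $\tilde Y_k=\tilde\sigma(z_k)+\sqrt{\tilde\tau}\xi_k$. Consider one of the $N$ steps, and number the neuron being replaced as $1$. Every other neuron $k$ has a fixed pair $(\sigma_k,\tau_k)$, equal to one of the two models.

\paragraph{Step 1: Side Information.}
Define a unit vector $b\in\R^N$ by
\[
b=e_1\quad\text{if }n\le d,\qquad\qquad b=\frac{e_1-\one/N}{\sqrt{1-1/N}}\quad\text{if }n>d,
\]
where $\one$ is the all-ones vector. Reveal the matrix $W(I-bb^\top)$. This can only increase the total variation distance.

Given this matrix, $u=Wb$ is uniform on the unit sphere of the orthogonal complement of its range. That complement has dimension $D=d-N+1\ge d/2$. An input $x$ is equivalent to two independent observed parts: its projection $x'\sim\cN(0,I_D)$ on the complement, and
\[
\zeta=(I-bb^\top)W^\top x\sim\cN(0,I-bb^\top).
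\]
With $t=\langle u,x'\rangle$, the preactivations are $z_k=\zeta_k+b_kt$.

If $n\le d$, then $\zeta_1=0$. If $n>d$, then $\zeta_1\sim\cN(0,h^2)$ and $b_1^2+h^2=1$. We condition on $|\zeta_1|\le1$ in all $n$ samples, which changes the distance by at most $4ne^{-N/2}$. This conditioning at most doubles the expectation of a nonnegative function of one $\zeta$.

Subtract the observed quantity $h\sum_{k\ge2}\sigma_k(\zeta_k)$ from the label, and call the result $y$ again. We are now in the setting of Lemma~\ref{lem:single}. The label is $\omega=(\zeta,y)$, and $\mu$ is the product of the conditioned law of $\zeta$ and Lebesgue measure. The densities are
\[
P_0=\E_{\xi_1}\phi(y-S-hY_1),\qquad P_1=\E_{\xi_1}\phi(y-S-h\tilde Y_1),
\]
where
\[
S=S(\zeta,t)=h\sum_{k\ge2}\big[\sigma_k(\zeta_k+b_kt)-\sigma_k(\zeta_k)\big]
\]
and $\phi$ is the $\cN(0,v)$ density with $v=h^2\sum_{k\ge2}\tau_k\in[c,C]$. Since $|b_k|\le2/N$ for $k\ge2$,
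\begin{equation}\label{eq:S}
S(\zeta,0)=0,\qquad|\partial_t^eS|\le C_eh^{2e-1}\le C_eh^e\quad(e\ge1).
\end{equation}
When $n\le d$ we have $S=0$.

\paragraph{Step 2: Choice of Weight.}
For every fixed $e\ge0$ and all $a,y\in\R$,
\begin{equation}\label{eq:phi}
|\phi^{(e)}(y-a)|\le C_e\exp\Big(-\frac{2y^2}{5v}+Ca^2\Big),\qquad
\phi(y-a)\ge c\exp\Big(-\frac{2y^2}{3v}-Ca^2\Big).
\end{equation}
Every shift $a$ that occurs below satisfies $|a|\le Ch(1+|t|+|\xi_1|)$. Restricting to $|\xi_1|\le1$ shows that
\[
P_0,P_1\ge\rho:=c\,e^{-2y^2/(3v)}\qquad\text{for }|t|\le R:=\sqrt N.
\]
Write $O_*(\eta)$ for a function bounded in absolute value by
\[
C\eta\,(1+|t|)^C\exp\Big(-\frac{2y^2}{5v}+\frac{t^2}{10}\Big).
\]
Such a function has $\|\cdot\|_\rho\le C\eta$, because $4/5>2/3$. For large $N$, the factor $e^{Ca^2}$ in \eqref{eq:phi} is at most $Ce^{(t^2+\xi_1^2)/10}$. So the Taylor remainders below have this form after averaging over $\xi_1$.

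\paragraph{Step 3: Information about the Hidden Direction.}
We treat $P_0$, with $\sigma_1=\sigma$. The case of $P_1$ is identical. Since $\sum_k|b_k|\le2$,
\begin{equation}\label{eq:deriv}
\partial_tP_0=-h\,\E_{\xi_1}\phi'(y-S-hY_1)\sum_kb_k\sigma_k'(z_k)=-h\,\phi'(y)\sum_kb_k\sigma_k'(z_k)+O_*(h^2).
\end{equation}
In particular $\partial_tP_0=O_*(h)$. By \ref{F2}, we may take $\lambda=C/N$. When $n\le d$ we also take $\lambda_1=C/N$.

When $n>d$, the choice of $b$ gains another factor of $N$. We have $\sum_kb_k=0$, and all neurons have the same $\mu_1$. Hence
\[
\sum_kb_k\sigma_k'(z_k)=b_1\big(\sigma_1'(z_1)-\mu_1\big)+\sum_{k\ge2}b_k\big(\sigma_k'(z_k)-\mu_1\big).
\]
Before the conditioning on $\zeta_1$, the last sum has independent centered terms, so its $L^2$ norm is at most $Ch$. By \eqref{eq:smooth} with $j_0=1$ and $e=0$, the average of the first term over $t$ also has $L^2$ norm at most $Ch$. Since $P_0^{[1]}=\E_t\partial_tP_0$, equation \eqref{eq:deriv} shows that we may take $\lambda_1=C/N^2$.

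For $n\le c\,dN$ with $c$ small, we have $n\lambda\le D/64$. If $n\le d$, then $n(\lambda_1+\lambda/D)/D\le Cn/(dN)$. If $n>d$, the same quantity is at most $C/N$. In both cases, Lemma~\ref{lem:single} applies with
\begin{equation}\label{eq:eps}
\eps=\frac CN\cdot\frac n{n+d}.
\end{equation}

\paragraph{Step 4: Expansion of the Difference.}
Let $G_p(z_1)=\E_{\xi_1}[\tilde Y_1^p-Y_1^p]$. Its $j$-th Hermite coefficient is nonzero exactly when $(p,j)\in\cD$. Taylor expansion in $hY_1$ and $h\tilde Y_1$ gives
\[
\delta=\sum_{p=1}^{K-1}\frac{(-h)^p}{p!}\,\phi^{(p)}(y-S)\,G_p(z_1)+O_*(h^K).
\]
Now expand $\phi^{(p)}(y-S)$ in $t$. By \eqref{eq:S}, each derivative in $t$ gains a factor $h$. Hence
\begin{equation}\label{eq:expand}
\delta=\sum_{p=1}^{K-1}\sum_{e=0}^{K-1}h^{p+e}\,U_{p,e}(\zeta,y)\,t^e\,G_p(z_1)+O_*(h^K),\qquad|U_{p,e}|\le C\exp\Big(-\frac{2y^2}{5v}\Big).
\end{equation}
In particular $\|\delta\|_\rho\le C$. Let $\sS_*=\max_{(p,j)\in\cD}\sS_{p,j}$. We claim that, whenever $i+2l<K$,
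\begin{equation}\label{eq:claim}
nN^2\,\|\delta^{[i+2l]}\|_\rho^2\,\eps^iD^{-l}\le C\sS_*+CnN^{2-K}.
\end{equation}

Suppose first that $n\le d$. Then $z_1=t$, and only $e=0$ occurs in \eqref{eq:expand}. Thus
\[
\|\delta^{[j]}\|_\rho^2\le C\sum_{p<K:\ (p,j)\in\cD}N^{-p}+CN^{-K}.
\]
By \eqref{eq:eps}, $nN^{2-p}\eps^iD^{-l}\le C\sS_{p,i,l}$, which proves \eqref{eq:claim}.

Now let $n>d$. For each $p<K$ with $G_p\ne0$, let $j_p$ be the least $j$ with $(p,j)\in\cD$. The polynomial $t^eH_j(t)$ has degree $e+j$. So \eqref{eq:smooth} bounds the $L^2$ norm of $\E_t[t^eH_j(t)G_p(z_1)]$ by $Ch^{(j_p-j-e)_+}$. Since $e+(j_p-j-e)_+\ge(j_p-j)_+$, we obtain
\[
\|\delta^{[j]}\|_\rho^2\le C\sum_{p<K:\ G_p\ne0}N^{-p-(j_p-j)_+}+CN^{-K}\qquad(j<K).
\]
Here $\eps\le C/N$. Up to a constant, the contribution of $p$ to the left side of \eqref{eq:claim} is at most
\begin{equation}\label{eq:term}
n\,N^{2-p-i-(j_p-i-2l)_+}\,d^{-l}.
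\end{equation}
Recall that $n/(n+d)\ge1/2$. There are two possibilities.
\begin{itemize}[leftmargin=*,itemsep=0mm]
\item If $2l\le j_p$, then $i+(j_p-i-2l)_+\ge j_p-2l$. So \eqref{eq:term} is at most $C\sS_{p,\,j_p-2l,\,l}$.
\item If $2l>j_p$, put $l_0=\lfloor j_p/2\rfloor$. Then $d^{-l}\le d^{-l_0}N^{-1}$ and $j_p-2l_0\le1$. So \eqref{eq:term} is at most $C\sS_{p,\,j_p-2l_0,\,l_0}$.
\end{itemize}
Both bounds are at most $C\sS_{p,j_p}\le C\sS_*$, which proves \eqref{eq:claim}.

\paragraph{Putting Things Together.}
We have $\eps+D^{-1/2}\le CN^{-1/2}$, $nN^2\le d^4$ and $N^{K/2}\ge d^6$. Apply Lemma~\ref{lem:single} and \eqref{eq:claim} to each of the $N$ replacements, and add the distances:
\[
\TV(\mathbb Q_n,\tilde{\mathbb Q}_n)\le C\Big(\sS_*+nN^2\big(N^{-K/2}+e^{-N/2}\big)\Big)^{1/2}+4nNe^{-N/2}\le C\sqrt{\sS_*}+\frac Cd .
\]
This proves Theorem~\ref{thm:lower}. \qed

\section{Proof for Testing and the Bayes Risk}\label{app:risk}

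\begin{proof}[Proof of Theorem~\ref{thm:test}]
The set $\cD$ is nonempty by \eqref{eq:parseval}. For $\alpha=(p,i,l)$, let $n_\alpha=\max\{A_\alpha,(A_\alpha d^{\,i})^{1/(i+1)}\}$. By \eqref{eq:snr},
\[
2^{-i}\min\Big\{\frac n{A_\alpha},\frac{n^{i+1}}{A_\alpha d^{\,i}}\Big\}\le\sS_\alpha\le\min\Big\{\frac n{A_\alpha},\frac{n^{i+1}}{A_\alpha d^{\,i}}\Big\}.
\]
Thus $n\le\eta n_\alpha$ implies $\sS_\alpha\le\eta$ when $\eta\le1$. Likewise $n\ge\Lambda n_\alpha$ implies $\sS_\alpha\ge2^{-i}\Lambda$ when $\Lambda\ge1$.

If $n$ is below a small constant times the claimed value, Theorem~\ref{thm:lower} gives $\TV<1/3$. Then no test has both errors at most $1/3$, even for uniformly random $W$.

Conversely, Proposition~\ref{prop:fit} and Markov's inequality give a test with $CdN$ samples, since $\tau\ne\tilde\tau$. Suppose that $(p,i+2l)\in\cD$ and $n_\alpha\le dN$. Then $A_\alpha\le d^2$, so $p+i+l\le2+2/\gamma$. Only finitely many indices satisfy this bound, so the gap $|m_{p,i+2l}-\tilde m_{p,i+2l}|$ is at least a positive constant. Theorem~\ref{thm:upper} then gives a test with $Cn_\alpha$ samples.
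\end{proof}

Below we use Le Cam's two-point bound. For any two models in $\cC$,
\begin{equation}\label{eq:lecam}
\cE_n(\cC)\ge\tfrac12|\tau-\tilde\tau|\big(1-\TV(\mathbb Q_n,\tilde{\mathbb Q}_n)\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We use a modulus of continuity, as in \cite{DL91}. Let $\varpi(\eta)$ be the largest value of $|\tau-\tilde\tau|$ over pairs in $\cC$ whose visible moments differ by at most $\eta$. The moments are continuous on $\cC_B$. By compactness, the maximum is attained and $\varpi(\eta)\downarrow\varpi(0)$ as $\eta\downarrow0$.

For a pair attaining $\varpi(0)$, the set $\cD$ is disjoint from $\cV$. By \eqref{eq:finite}, $\max_\cD\sS_{p,j}\to0$. Theorem~\ref{thm:lower} and \eqref{eq:lecam} give $\liminf\cE_n(\cC)\ge\varpi(0)/2$.

For the upper bound, fix $\eta\in(0,1)$ and estimate the visible moments by Theorem~\ref{thm:upper}. Keep the models in $\cC$ whose visible moments are within $\eta$ of the estimates. Output the midpoint of the range of their noise levels, or $0$ if no model is kept. The true model is kept with probability tending to one, uniformly. So $\limsup\cE_n(\cC)\le\varpi(2\eta)/2$, and we let $\eta\downarrow0$.
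\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Consider the moments with $1\le p\le J$ and $0\le j\le J$. The derivative of $m_{p,j}$ with respect to $\sigma$, in a direction $\psi\in C_c^\infty(\R)$, is
\[
p\,\E_z\big[\psi(z)\,\He_j(z)\,\E_\xi(\sigma(z)+\sqrt\tau\xi)^{p-1}\big].
\]
The inner expectation is a monic polynomial of degree $p-1$ in $\sigma(z)$. Since $\sigma$ is non-algebraic, the continuous functions multiplying $\psi$ are linearly independent. The derivative therefore maps $C_c^\infty(\R)$ onto $\R^{J(J+1)}$, and it is bijective on some finite-dimensional subspace.

On this subspace the moments are polynomials in $(\psi,\tau)$. The implicit function theorem gives $\psi=O(\eta)$ that keeps them all fixed when $\tau$ is replaced by $\tau+\eta$. The derivative bounds follow because the subspace is finite-dimensional. The moments $m_{1,0}=0$ and $m_{1,1}=\mu_1$ are preserved, so Assumption~\ref{as:1} still holds.
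\end{proof}

\paragraph{Examples of Non-algebraic Activations.}
Each of the centered tanh, erf, SoftPlus, GELU and SiLU activations has a finite limit $a$ at $-\infty$. The difference $\sigma(z)-a$ is nonzero for very negative $z$, and decays faster than every power of $|z|$. Suppose that $\sum_{k\ge k_0}\pi_k(z)(\sigma(z)-a)^k=0$ for finitely many polynomials $\pi_k$, with $\pi_{k_0}\ne0$. Dividing by $(\sigma(z)-a)^{k_0}$ shows that $\pi_{k_0}(z)\to0$ as $z\to-\infty$. This is impossible for a nonzero polynomial.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $N=d^{o(1)}$. Fix $J$ and take $n=\lceil d^{\,1-1/(2J+2)}\rceil$. Then $\sS_{2,0}=n$, and for $1\le j\le J$,
\[
\sS_{1,j}\ge nN^{-J}\Big(\frac n{2d}\Big)^J=d^{\,1/2-o(1)}.
\]
Insert the estimates of Theorem~\ref{thm:upper} into \eqref{eq:parseval}, truncate the sum at $J$, and clip the result to $[0,B]$. By \ref{F2}, the omitted terms add up to at most $B^2/J$. Hence $\limsup\cE_n(\cC_B)\le B^2/J$. Letting $J\to\infty$ slowly enough gives $n=o(d)$ and $\cE_n(\cC_B)\to0$.

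Now let $N\ge d^\gamma$. By \eqref{eq:finite}, there is $J=J(\gamma)$ such that $\sS_{p,j}\le1/d$ whenever $\max\{p,j\}>J$ and $n\le dN$. Apply Lemma~\ref{lem:match} with this $J$ and a small fixed $\eta$. For the resulting pair, Theorem~\ref{thm:lower} gives $\TV\le Cd^{-1/2}$ for all $n\le c\,dN$. By \eqref{eq:lecam}, the minimax error is at least $\eta/4$ for large $d$. If we start from $(\tanh,1)$, for which $\mu_1>1/2$, both models lie in $\cC_2$.

Finally, if $N$ is not $d^{o(1)}$, then $N\ge d^\gamma$ along a subsequence for some $\gamma>0$. The lower bound applies along that subsequence.
\end{proof}

\end{document}
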